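# Data Amplification for Rank: Predicting the Number of Unseen Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ samples, the number of distinct symbols in $m$ samples can be predicted to within $o(m)$ exactly when $m=o(n\log n)$. We prove the same for a much more general, non-additive quantity: the rank of a sum of $m$ independent integer matrices of bounded norm, drawn from an arbitrary unknown distribution in arbitrary dimension. A single estimator therefore amplifies data by a logarithmic factor for linear span, connected components, Betti numbers, maximum matching, and generic rigidity. No bound on vertex degrees and no spectral gap is assumed.

We also show that the arithmetic size of the samples governs how far one can predict. For integer vectors of squared norm at most $B$, the amplification factor at fixed small accuracy is $(\log n)/B^{\Theta(1)}$, until it drops to a constant at polylogarithmic $B$. Even for vectors with three nonzero entries, the optimal error decays only polylogarithmically in $n\log n/m$. For distinct symbols it decays exponentially.

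## 1 Rank Properties

Let $P$ be an unknown distribution over $d\times d$ integer matrices, where $d$ is finite but unrestricted, and let $V_1,V_2,\ldots$ be independent samples from $P$. The *normalized rank* at sample size $m$ is
$$
f_m(P):=\frac1m\,\mathbb E\operatorname{rank}(V_1+\dots+V_m).
$$
For $B\ge1$, call $P$ *$B$-bounded* if $\|V_1\|_*\le B$ almost surely, where $\|\cdot\|_*$ is the sum of the singular values. Many measures of how much a data set contains have this form.

**Support coverage.** If symbol $x$ is encoded as $e_xe_x^{\top}$, the rank is the number of distinct symbols. Here $B=1$.

**Linear span.** If an integer vector $X$ is encoded as $XX^{\top}$, the rank is the dimension of the span of the samples. Here $B$ bounds $\|X\|_2^2$. We call this the *vector case*.

**Connected components.** If an edge $uv$ is encoded by the vector $e_u-e_v$, the rank is the number of vertices minus the number of components of the sampled graph.

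**Betti numbers.** Sampled simplices of bounded dimension generate a simplicial complex. Its $j$th rational Betti number is the number of $j$-faces minus the ranks of the boundary maps $\partial_j$ and $\partial_{j+1}$. All three terms are rank properties. For example, $\operatorname{rank}\partial_j$ arises by encoding a simplex as $\sum_\tau(\partial\tau)(\partial\tau)^{\top}$, summed over its $j$-faces.

Allowing indeterminates in the entries gives further examples.

**Maximum matching.** If an edge $uv$ with $u<v$ is encoded as $z_{uv}(e_ue_v^{\top}-e_ve_u^{\top})$, the rank is twice the matching number [14].

**Degrees of freedom.** If a polynomial measurement $g(z)$ is encoded by its gradient, the rank is the number of algebraically independent measurements. Squared distances give generic rigidity in any fixed dimension. Inner products give the number of degrees of freedom of a low-rank matrix that are fixed by its observed entries.

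We want to estimate $f_m(P)$ from $n\ll m$ samples.

## 2 Recent Results

We measure an estimator $\hat f$ by its loss
$$
L_{\hat f}(P,n):=\mathbb E\,\big|\hat f(V_1,\dots,V_n)-f_m(P)\big|.
$$
Let $\mathcal L(n,m,B)$ be the min-max loss in the vector case, over all dimensions and all $B$-bounded distributions. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. The results are expressed through
$$
\Lambda:=16+\frac{n\log n}{m}.
$$

Support coverage is the classical unseen-species problem. Good and Toulmin [6] solved it for $m\le2n$. Orlitsky, Suresh and Wu [16] and Valiant and Valiant [21] reached $m$ of order $n\log n$. By [16], once $m/n$ exceeds a constant, the min-max normalized squared error is $n^{-\Theta(n/m)}$ up to constant factors. In our notation,
$$
\mathcal L(n,m,1)=e^{-\Theta(\Lambda)}. \tag{1}
$$

Hao, Orlitsky, Suresh and Wu [8] developed this into *data amplification*: one estimator that emulates the empirical estimator on $n\sqrt{\log n}$ samples, for every distribution and a wide class of properties. Hao and Orlitsky [7] raised the factor to order $\log n$. Both works treat additive properties, whose estimation splits into a separate problem for each symbol, and [8] ends by asking about two properties that are not additive.

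Rank does not split in this way, since whether a sample contributes can depend on all the others. Its special cases have been studied in several models.

- Elek [4] showed that Betti numbers of bounded-degree complexes can be estimated by exploring neighborhoods of random vertices. Independent samples do not provide such exploration.
- Klusowski and Wu [11] estimated the number of components from a random induced subgraph.
- Kapralov et al. [10] showed that a constant-factor approximation of the matching number of a $k$-edge graph needs $k^{1-o(1)}$ random edges.
- Kong and Valiant [12] estimated covariance spectra for linear images of vectors with independent coordinates. Their guarantee is in Wasserstein distance, which does not by itself control rank.

Some restriction on the samples is necessary. Over $\mathbb F_2$, $n$ uniform samples from a random $2n$-dimensional subspace of a huge space are nearly indistinguishable from $n$ uniform samples from the whole space. So although the expected dimension of the span is concave in $m$, concavity alone permits no amplification.

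## 3 New Results

In Section 6 we construct an estimator $f^*$ that depends only on $n$, $m$ and $B$. It satisfies the following bound for every distribution.

**Theorem 1.** *For all $m\ge n\ge2$ and every $B$-bounded $P$, writing $f=f_m(P)$,*
$$
L_{f^*}(P,n)\le C\,\frac{f\,\log\big(2B(1+1/f)\big)}{\log\Lambda}+Cn^{-1/3},
$$
*where the first term is zero if $f=0$. In particular,*
$$
\mathcal L(n,m,B)\le C\,\frac{\log 2B}{\log\Lambda}+Cn^{-1/3}.
$$

The bound becomes trivial when $B$ is a large power of $\Lambda$. At that point prediction is in fact impossible.

**Theorem 2.** *There is a constant $C_0$ such that, for all sufficiently large $n$, if $C_0n\le m\le n\log n$ and $B\ge\Lambda^{C_0}$, then*
$$
\mathcal L(n,m,B)\ge 1/30.
$$

The slow decay in $\Lambda$ is also unavoidable, up to the power of the logarithm.

**Theorem 3.** *For all sufficiently large $n$, if $n(\log\log n)^5\le m\le n\log n$, then*
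$$
\mathcal L(n,m,6)\ge\frac{c}{(\log\Lambda)^2(\log\log\Lambda)^3}.
$$
*This holds even for vectors with at most three nonzero entries.*

## 4 Implications

**The prediction range.** The product of the nonzero singular values of an integer matrix is at least one. Its rank is therefore at most its nuclear norm, so $f_m(P)\le B$. Theorem 1 and (1) now show that, for every fixed $B$,

> normalized rank can be estimated with vanishing loss, uniformly over all $B$-bounded distributions, if and only if $m=o(n\log n)$.

Together with Section 7, this gives vanishing loss throughout that range for every property in Section 1.

**Sublinear estimation.** Consider an integer matrix with $k$ rows of bounded norm. A sample of $m=\lceil k\log(2/\epsilon)\rceil$ random rows misses at most $\epsilon k/2$ rows on average. Theorem 1 therefore estimates the rank to within $\epsilon k$ from $O_\epsilon(k/\log k)$ random rows, however dense the columns are. The same holds for the matching number of any graph with $k$ edges, and for the Betti numbers of any complex with $k$ facets of bounded dimension. The order $k/\log k$ is already necessary for counting distinct elements [22].

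**The role of arithmetic size.** Fix a small $\epsilon>0$ and let $n$ be large. In the vector case, loss $\epsilon$ is achievable when
$$
1\le \frac mn\le\frac{\log n}{(2B)^{C/\epsilon}}.
$$
By Theorem 2 and (1), it is not achievable when
$$
\frac mn\ge C\max\Big\{1,\frac{\log n}{B^{c}}\Big\}.
$$
Thus $B=(\log n)^{o(1)}$ allows amplification by $(\log n)^{1-o(1)}$, while $B=(\log n)^C$ allows only a constant factor.

**A separation from species counting.** At $m=n\sqrt{\log n}$, the optimal loss for support coverage is $e^{-\Theta(\sqrt{\log n})}$. For vectors with $B=6$, it lies between $(\log\log n)^{-2-o(1)}$ and $C/\log\log n$.

Section 5 gives an exact amplification identity for a class of analytic matrix functions. Section 6 constructs a function in that class that tracks rank. Section 7 treats indeterminates and other coefficients. All proofs are in the appendices.

## 5 Band-limited Functions

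Let $G$ be an entire function of a complex square matrix. Write $\|\cdot\|$ for the operator norm and $\partial_ZG$ for the derivative in direction $Z$. "PSD" means real, symmetric and positive semidefinite.

- $G$ has *bandwidth* $\omega$ if $|G(S)|\,e^{-\omega'\sqrt{\|S\|}}$ is bounded for every $\omega'>\omega$. The bound may depend on $G$, $\omega'$ and the dimension.
- $G$ has *slope* $\gamma$ if $|\partial_ZG(S)|\le\gamma\operatorname{tr}Z$ for all PSD $S$ and $Z$.

To shrink a Poisson sample by a factor $t\le1$, one multiplies each observation by a Bernoulli variable, all of whose moments equal $t$. For $t>1$ no real variable has these moments, but a complex one does. For $t\ge1$, let $\zeta=3te^{i\vartheta}$, where $\vartheta\in[0,2\pi)$ has density
$$
\frac1{2\pi}\Big(1+2t\sum_{j\ge1}(3t)^{-j}\cos j\vartheta\Big).
$$
The density is nonnegative because $2t/(3t-1)\le1$, and
$$
\mathbb E\,\zeta^j=t\qquad\text{for all }j\ge1. \tag{2}
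$$

**Theorem 4.** *Let $\nu,t\ge1$, and let $Z_1,Z_2,\dots$ be i.i.d. PSD matrices of trace at most one. Independently, let $\zeta_i$ be i.i.d. copies of $\zeta$, $N\sim\mathrm{Poi}(\nu)$, and $N'\sim\mathrm{Poi}(\nu t)$. Put $S^*=\sum_{i\le N}\zeta_iZ_i$. If $G$ has bandwidth $\omega$ and slope $\gamma$, then*
$$
\mathbb E\,G(S^*)=\mathbb E\,G(Z_1+\dots+Z_{N'}),
\qquad
\operatorname{Var}G(S^*)\le C\gamma^2t^2\nu^{1.1}e^{2250\,\omega^2t}.
$$

The use of complex noise to remove bias goes back to work on Gaussian measurement error [19]. What matters here is that the variance bound depends on neither the dimension nor the distribution. In particular, we never need to separate frequent directions from rare ones.

## 6 The Estimator $f^*$

Replacing $V$ by $\left(\begin{smallmatrix}0&V\\V^{\top}&0\end{smallmatrix}\right)$ doubles both ranks and nuclear norms. We may therefore assume that $V$ is symmetric. Split it into its positive and negative parts, $V=V_+-V_-$, and set
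$$
Z:=\operatorname{diag}(V_+,V_-)/B .
$$
This matrix is PSD and has trace at most one. For a $2d\times2d$ matrix $S$ with diagonal blocks $S_+$ and $S_-$, write
$$
M=S_+-S_-,\qquad T=S_++S_- .
$$
When $S=\sum_{i\le m}Z_i$, the quantity we want is $\operatorname{rank}M$. The eigenvalues of $M$ may be as large as $m$, and there is no spectral gap at zero. We handle these two difficulties separately.

**Large eigenvalues.** Fix a smooth even probability density $\chi$ supported in $[-1,1]$, and put
$$
\psi(x)=\int\chi(u)\cos(u\sqrt x)\,du,\qquad \rho(x)=c_0\,\frac{1-\psi(x)}{x}.
$$
Both functions are entire, and $|\rho(z)|\le Ce^{\sqrt{|z|}}$. We have $\psi(0)=1$, $\psi'(0)<0$, and $\psi(x)<1$ for $x>0$. Moreover, $\psi$ and its derivatives decay rapidly as $x\to+\infty$. Hence the constant $c_0$ can be chosen so that
$$
\frac c{1+x}\le\rho(x)\le\frac1{1+x}\qquad(x\ge0). \tag{3}
$$
For PSD $S$ we have $-T\preceq M\preceq T$. Therefore
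$$
H:=\rho(T)^{1/2}M\rho(T)^{1/2}
$$
has norm at most one, and it has exactly the same rank as $M$.

**Small eigenvalues.** For odd $\ell\ge3$, let
$$
\theta(h)=1-\Big(\frac{\sin(\ell\arcsin h)}{\ell h}\Big)^2 .
$$
This is a polynomial of degree $2\ell-2$ with $\theta(0)=0$, and on $[-1,1]$ it satisfies
$$
0\le1-\theta(h)\le\min\{1,(\ell h)^{-2}\}. \tag{4}
$$
Thus $\operatorname{tr}\theta(H)$ approximately counts the eigenvalues of $H$ that are not tiny. Integrality forces the tiny nonzero eigenvalues to be few. This last step adapts Lück's determinant argument [15].

Define the entire function
$$
G(S):=\operatorname{tr}\theta\big(\rho(T)M\big). \tag{5}
$$
For PSD $S$ it equals $\operatorname{tr}\theta(H)$.

**The estimator.** Let $\ell$ be the largest odd integer with $\ell\le10^{-3}\sqrt{n\log n/m}$. If $\ell<3$, output zero. Otherwise set $\nu=n/2$ and $t=m/\nu$, and draw $N\sim\mathrm{Poi}(\nu)$. If $N>n$, output zero. If $N\le n$, output
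$$
f^*:=\frac1m\operatorname{Re}G\Big(\sum_{i\le N}\zeta_iZ_i\Big).
$$
Coordinates that do not occur in the sample do not affect (5). The computation therefore involves matrices of order $O(nB^2)$, whatever the value of $d$.

## 7 Extensions

Say that a matrix over $\mathbb Z[z_1,z_2,\dots]$ has *size at most $s$* if its entries have total degree at most $s$ and the absolute values of all their coefficients sum to at most $s$. Ranks are now taken over the field of rational functions. The number of indeterminates is unrestricted, and different samples may share them.

**Theorem 5.** *For every $s\ge1$ there is an estimator such that, for all $m\ge n\ge2$ and every distribution over matrices of size at most $s$, its loss is at most*
$$
C_s\Big(\frac{\log\log\Lambda}{\log\Lambda}+n^{-1/3}\Big).
$$
*The same holds for matrices with at most $s$ nonzero entries, taken from a fixed finite subset of any field of characteristic zero. The constant then also depends on that subset.*

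The first statement covers matching, rigidity and matrix completion.

## 8 Conclusion

The $n\log n$ prediction range of the unseen-species problem holds for the rank of bounded integer matrices. Through rank, it holds for a range of global combinatorial and topological quantities. The range shrinks polynomially with the norm of the samples.

We have not closed the gap between the powers of $\log\Lambda$ in Theorems 1 and 3. The constants are not optimized, and we make no claim about performance at moderate sample sizes. The determinant argument requires characteristic zero, and we do not know whether sparse vectors over a finite field admit amplification.

---

## Appendix A. Outline and Preliminary Results

Appendix B proves Theorem 4. Appendix C proves Theorems 1 and 5. Appendix D develops tools for the lower bounds, which are proved in Appendices E and F. We use four published results.

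**(P1) Poisson Poincaré inequality** [13, Chapter 18]. If $F$ is a square-integrable function of a Poisson process $\Pi$ with intensity $\mu$, then
$$
\operatorname{Var}F\le\int\mathbb E\,|F(\Pi+\delta_x)-F(\Pi)|^2\,d\mu(x).
$$

**(P2) Phragmén–Lindelöf** [1, Theorem 6.2.4]. An entire function of exponential type at most $a$ that is bounded by $\gamma$ on $\mathbb R$ is bounded by $\gamma e^{a|\operatorname{Im}z|}$ on $\mathbb C$.

**(P3) Lieb–Tropp inequality** [20]. For a fixed symmetric $Y_0$ and independent bounded symmetric $A_i$,
$$
\mathbb E\operatorname{tr}\exp\Big(Y_0+\sum_iA_i\Big)\le\operatorname{tr}\exp\Big(Y_0+\sum_i\log\mathbb Ee^{A_i}\Big).
$$
Apply this to $J$ i.i.d. summands, each retained with probability $\nu/J$. Use $\log(I+X)\preceq X$ and let $J\to\infty$. For $N\sim\mathrm{Poi}(\nu)$, Fatou's lemma gives
$$
\mathbb E\operatorname{tr}\exp\Big(Y_0+\sum_{i\le N}A_i\Big)\le\operatorname{tr}\exp\big(Y_0+\nu\,\mathbb E(e^{A_1}-I)\big). \tag{6}
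$$

**(P4) Schwartz–Zippel with multiplicities** [3]. The expected order of vanishing of a nonzero polynomial of total degree $D$, at a point with independent uniform coordinates in $\{1,\dots,A\}$, is at most $D/A$.

## Appendix B. Proof of Theorem 4

### B.1 The mean

For a complex matrix $A$, put $a=\operatorname{tr}(AZ_1)$. By (2),
$$
\mathbb Ee^{\operatorname{tr}(AS^*)}=\exp\big(\nu\,\mathbb E(e^{\zeta a}-1)\big)=\exp\big(\nu t\,\mathbb E(e^{a}-1)\big).
$$
The right side is the moment generating function of $\sum_{i\le N'}Z_i$. The identity for the mean therefore holds for polynomials.

By Cauchy's estimate, the degree-$j$ homogeneous part of $G$ is bounded at $S$ by $2^{-j}\max_{|z|=2}|G(zS)|$. Both random matrices have norm at most a constant times a Poisson variable. Dominated convergence now proves the identity for $G$. The same norm bound shows that $G(S^*)$ is square integrable.

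### B.2 The variance

Put $\Sigma=\nu t\,\mathbb EZ_1$, and write $S^*=\Sigma+E_1+iE_2$ with $E_1,E_2$ real and symmetric. Both $E_1$ and $E_2$ have mean zero.

**Lemma 1.** *There is a function $U\ge0$ of $S^*$ with $\mathbb Ee^U\le2\nu+2$ such that*
$$
xE_j\preceq\Sigma+36\,tU(1+x^2)I\qquad\text{for all }x\in\mathbb R,\ j=1,2.
$$

*Proof.* Fix $j$ and $|x|\ge1$, and let
$$
Y=\frac{xE_j-\Sigma}{9tx^2}.
$$
Let $\xi_i$ be the real part of $\zeta_i$ if $j=1$ and its imaginary part if $j=2$. Put $A_i=\xi_iZ_i/(9tx)$. Then
$$
Y=Y_0+\sum_{i\le N}A_i,\qquad Y_0=-\nu\,\mathbb EA_1-\frac{\Sigma}{9tx^2}.
$$
Since $\|A_1\|\le1/3$, we have $e^{A_1}-I\preceq A_1+A_1^2$. Since $Z_1^2\preceq Z_1$, we have $\nu\,\mathbb EA_1^2\preceq\Sigma/(9tx^2)$. Thus (6) gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$.

Subtracting the linear part removes the dimension, as in [9]:
$$
\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y\le\frac{\nu}{9x^2}.
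$$
Let $U$ be the supremum of zero and all eigenvalues of these matrices $Y$, over $j=1,2$ and $x\in\{\pm1,\pm2,\pm4,\dots\}$. The function $e^y-1-y$ is nonnegative, so summing gives $\mathbb E(e^U-1-U)\le\nu$. Since $e^U\le2(e^U-1-U)+2$, the moment bound follows.

For these values of $x$ we have $xE_j\preceq\Sigma+9tx^2UI$. Any other real $x$ equals $\tau x'$, where $\tau\in[0,1]$ and $x'$ is one of these values with $|x'|\le\max\{1,2|x|\}$. Since $\Sigma\succeq0$, the claim follows. ∎

**Lemma 2.** *Let $\Psi$ have bandwidth $\omega$ and satisfy $|\Psi|\le\gamma$ on PSD matrices. Let $\Sigma,E_1,E_2$ be real and symmetric, and let $\Delta>0$. If $xE_j\preceq\Sigma+(1+x^2)\Delta I$ for all real $x$ and $j=1,2$, then*
$$
|\Psi(\Sigma+E_1+iE_2)|\le\gamma\, e^{(1+\sqrt2)\omega\sqrt\Delta}.
$$

*Proof.* Define
$$
S(z,w)=\Sigma+E_1+zE_2+(3+2z^2+w^2)\Delta I .
$$
For real $z,w$ this matrix is PSD, because it equals
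$$
\tfrac12\big[\Sigma+2E_1+5\Delta I\big]+\tfrac12\big[\Sigma+2zE_2+(1+4z^2)\Delta I\big]+w^2\Delta I .
$$
The function $\Psi(S(z,w))$ has exponential type at most $\omega\sqrt{2\Delta}$ in $z$ and at most $\omega\sqrt\Delta$ in $w$. Apply (P2) in $z$ for each real $w$, and then in $w$ with $z=i$. Finally, $S(i,i)=\Sigma+E_1+iE_2$. ∎

Now add one more point $(\zeta,Z)$ to the sample. For $\tau\in[0,1]$, adding $\tau\zeta Z$ to $S^*$ changes each $E_j$ by at most $3t$ in norm. By Lemma 1, the hypothesis of Lemma 2 holds along this whole segment with $\Delta=36t(U+1)$.

The function $\Psi=\partial_ZG$ has bandwidth $\omega$ by Cauchy's estimate, and it is bounded by $\gamma$ on PSD matrices. Integrating along the segment gives
$$
|G(S^*+\zeta Z)-G(S^*)|\le3t\gamma\,e^{15\omega\sqrt{t(U+1)}} .
$$
Also $30\omega\sqrt{t(U+1)}\le(U+1)/10+2250\,\omega^2t$. By (P1) and Jensen's inequality,
$$
\operatorname{Var}G(S^*)\le9\nu t^2\gamma^2e^{2250\,\omega^2t}\,\big(e(2\nu+2)\big)^{1/10}.
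$$
This proves Theorem 4. ∎

## Appendix C. The Upper Bounds

### C.1 Bandwidth and slope

**Lemma 3.** *The function $G$ in (5) has bandwidth $3\ell$ and slope $C\ell^2$.*

*Proof.* Cauchy's formula on the circle of radius $\|T\|+1$ gives
$$
\|\rho(T)\|\le C(\|T\|+1)e^{\sqrt{\|T\|+1}}.
$$
Since $\|T\|,\|M\|\le2\|S\|$ and $\deg\theta<2\ell$, the bandwidth is at most $2\sqrt2\,\ell\le3\ell$.

Let $S,Z$ be PSD. Write $\rho$ for $\rho(T)$, and use dots for derivatives in direction $Z$. Then $\|\dot M\|_*,\|\dot T\|_*\le\operatorname{tr}Z$. Since $\rho M=\rho^{1/2}H\rho^{-1/2}$,
$$
\partial_ZG=\operatorname{tr}\big[\theta'(H)\,\rho^{1/2}\dot M\rho^{1/2}\big]+\operatorname{tr}\big[H\theta'(H)\,\rho^{-1/2}\dot\rho\,\rho^{-1/2}\big].
$$
Markov's polynomial inequality gives $|\theta'|\le4\ell^2$ on $[-1,1]$, and $\|\rho\|\le1$. It remains to show that $\|\rho^{-1/2}\dot\rho\,\rho^{-1/2}\|_*\le C\|\dot T\|_*$.

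By the rapid decay of $\psi$, the function $\varphi(y)=\rho(1/y-1)$ is smooth on $[0,1]$. Extend it to a smooth compactly supported function, and write $\varphi(y)=\int\hat\varphi(u)e^{iuy}\,du$. With $R=(I+T)^{-1}$, we have $\rho=\varphi(R)$ and $\dot R=-R\dot TR$. Duhamel's formula gives
$$
\dot\rho=-R\Big[\int iu\,\hat\varphi(u)\int_0^1e^{iu\tau R}\,\dot T\,e^{iu(1-\tau)R}\,d\tau\,du\Big]R .
$$
The bracket has nuclear norm at most $C\|\dot T\|_*$, and $\|\rho^{-1/2}R\|\le C$ by (3). ∎

### C.2 Approximating the rank

**Lemma 4.** *Let $S=Z_1+\dots+Z_m$ and $r=\operatorname{rank}(V_1+\dots+V_m)$. Then*
$$
0\le r-G(S)\le C\,\frac{r\log\big(2B(1+m/r)\big)}{\log\ell}.
$$

*Proof.* If $r=0$, then $G(S)=0$. Otherwise write $M=ODO^{\top}$, where $O$ has $r$ orthonormal columns and $D$ is diagonal and invertible.

The matrix $BM$ has integer entries. The product of its nonzero eigenvalues is, up to sign, a nonzero coefficient of its characteristic polynomial. Hence $|\det D|\ge B^{-r}$.

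The nonzero eigenvalues $h_1,\dots,h_r$ of $H$ are the eigenvalues of $D\,O^{\top}\rho(T)O$. By (3) and the Schur complement formula,
$$
O^{\top}\rho(T)O\succeq c\,O^{\top}(I+T)^{-1}O\succeq c\,\big(O^{\top}(I+T)O\big)^{-1}.
$$
Since $\operatorname{tr}T\le m$, the arithmetic–geometric mean inequality gives $\det\big(O^{\top}(I+T)O\big)\le(1+m/r)^r$. Therefore
$$
\sum_{i\le r}\log\frac1{|h_i|}\le r\log\frac{B(1+m/r)}{c}.
$$
Each term on the left is nonnegative, because $\|H\|\le1$. Considering $|h_i|\ge\ell^{-1/2}$ and $|h_i|<\ell^{-1/2}$ separately, (4) gives
$$
0\le1-\theta(h_i)\le\frac1\ell+\frac{2\log(1/|h_i|)}{\log\ell}.
$$
Summing over $i$ completes the proof. ∎

### C.3 Proof of Theorem 1

The function $\Phi(x)=x\log\big(2B(1+1/x)\big)$ is increasing and concave, and $\Phi(x)\ge x\log2$.

If $\ell<3$, then $\Lambda\le C$ and the estimator is zero. Its loss is $f\le C\Phi(f)/\log\Lambda$.

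Suppose $\ell\ge3$, so that $\log\ell\ge c\log\Lambda$. By Lemma 3, $G$ has slope $\gamma\le C\log n$ and bandwidth $\omega=3\ell$. The choice of $\ell$ gives $2250\,\omega^2t\le0.1\log n$.

Put $g=\mathbb EG(S^*)/m$, defining $S^*$ from an infinite sample sequence. Theorem 4 and $G(0)=0$ show that $g$ is real and $|g|\le\gamma$. The variance bound gives
$$
\mathbb E|f^*-g|\le\frac{\sqrt{\operatorname{Var}G(S^*)}}m+\gamma\Pr(N>n)\le C\gamma n^{-0.4}.
$$
Adding one $Z_i$ changes $G$ by at most $\gamma$, and $\mathbb E|N'-m|\le\sqrt m$. Hence
$$
\Big|g-\frac1m\,\mathbb EG(Z_1+\dots+Z_m)\Big|\le\frac{\gamma}{\sqrt m}.
$$
Finally, Lemma 4 and Jensen's inequality give
$$
\Big|f-\frac1m\,\mathbb EG(Z_1+\dots+Z_m)\Big|\le\frac{C\,\Phi(f)}{\log\ell}.
$$
Adding the three bounds proves the first claim. In the vector case $f\le1$, which gives the second. ∎

### C.4 Proof of Theorem 5

Replace the indeterminates by independent uniform elements of $\{1,\dots,A\}$, using the same point $a$ for all samples. Conditionally on $a$, the samples are i.i.d. from an $sA^s$-bounded distribution $P_a$, and $f_m(P_a)\le f_m(P)\le s$.

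Fix a sum of $m$ samples, of generic rank $r$. Choose an $r\times r$ submatrix with nonzero determinant. That determinant has degree at most $sr$. If the rank drops by $u$ at $a$, then constant invertible row operations make $u$ rows of the submatrix vanish at $a$. The determinant therefore vanishes there to order at least $u$. By (P4), $\mathbb Eu\le sr/A$. Thus
$$
\mathbb E\,|f_m(P)-f_m(P_a)|\le s^2/A .
$$
Apply Theorem 1 to $P_a$, with $A=\lceil\log\Lambda\rceil$.

For the second statement, the finite set of entries generates an extension of some finite degree $e$ over a field $\mathbb Q(z_1,\dots,z_j)$. Replace every entry by the $e\times e$ matrix of multiplication by it, and multiply by one common denominator. This operation is additive and multiplies all ranks by $e$. The resulting matrices have bounded size, so the first statement applies. ∎

## Appendix D. Tools for the Lower Bounds

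From now on $n$ is large, $n\le m\le n\log n$, and $p=2n/m$.

Each lower bound begins with two random matrices whose ranks differ, although any $q$ of their rows have the same joint law. This is bounded indistinguishability in the sense of [2]. We then randomize the row probabilities by moment matching, following [23], so that a sample reveals no more than $q$ rows would.

### D.1 Reduction to one block

A *block* is a random finite measure $\mu$ on integer vectors of a fixed dimension and squared norm at most $B$. Write $|\mu|$ for its mass and $\Pi(\mu)$ for a Poisson process with intensity $\mu$. Let $r(\mu)$ be the expected dimension of the span of $\Pi(\mu)$, given $\mu$. Note that $r(\mu)\le|\mu|$.

**Lemma 5.** *Suppose two blocks $\mu^0,\mu^1$ satisfy:*

1. *$|\mu^b|\le\sqrt m$ almost surely, and $\mathbb E|\mu^0|=\mathbb E|\mu^1|=\bar\mu\ge1$;*
2. *$\mathbb Er(\mu^1)-\mathbb Er(\mu^0)\ge\epsilon\bar\mu$;*
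3. *the laws of $\Pi(p\mu^0)$ and $\Pi(p\mu^1)$ are within $m^{-2}$ in total variation.*

*Then $\mathcal L(n,m,B)\ge\epsilon/2-Cn^{-1/4}$.*

*Proof.* Under hypothesis $b$, place $J=\lfloor m/\bar\mu\rfloor$ independent copies of $\mu^b$ on disjoint sets of coordinates. Let $\mu$ be their sum, and let $P=\mu/|\mu|$. If $\mu=0$, let $P$ be the point mass at zero.

Both $|\mu|$ and $r(\mu)$ are sums over the copies, and each has variance at most $J\bar\mu\sqrt m\le m^{3/2}$. One sample changes the dimension by at most one, so
$$
|mf_m(P)-r(\mu)|\le\big||\mu|-m\big|+\sqrt{|\mu|}.
$$
Hence $f_m(P)$ is within $Cm^{-1/4}$, in mean, of the constant $J\,\mathbb Er(\mu^b)/m$. The two constants differ by at least $\epsilon-m^{-1/2}$.

By Chebyshev's inequality, $\Pi(p\mu)$ has at least $n$ points except with probability $Cn^{-1/2}$. Given $\mu$, its points in random order are i.i.d. from $P$. The laws of $n$ samples under the two hypotheses are therefore within $Jm^{-2}+Cn^{-1/2}$ in total variation. The two-point testing bound completes the proof. ∎

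### D.2 Masking with integers

Call an integer matrix $\Gamma$ *$(q,\kappa)$-interpolating* if the following holds. For every set $Q$ of at most $q$ rows and every $j\in Q$, there is an integer vector $g$ with $\|g\|_1\le\kappa$ and $(\Gamma g)_i=\mathbb 1_{i=j}$ for all $i\in Q$.

**Lemma 6.** *Let $\Gamma$ be $(q,\kappa)$-interpolating, and let $0<\delta<1/2$. There are integer random variables $\xi,\eta^0,\eta^1$ with*
$$
\mathbb E|\xi|\le C\kappa/\delta,\qquad \Pr(\eta^b\ne b)\le\delta,
$$
*and the following property. For any set $J$ of rows, the vectors*
$$
\Gamma\boldsymbol\xi+\sum_{j\in J}\eta^b_je_j\qquad(b=0,1),
$$
*built from independent copies of these variables, have identical marginals on every set of at most $q$ coordinates.*

*Proof.* Fix a real even Schwartz function $\phi$ whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. For $\beta=c\delta$, define a signed measure on $\mathbb Z$ by
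$$
\sigma(x)=\beta\big(\phi(\beta(x-1))-\phi(\beta x)\big).
$$
Its total variation norm satisfies $\|\sigma\|\le\beta\|\phi'\|_1\le\delta$. By Poisson summation, its Fourier transform is $e^{i\vartheta}-1$ for $|\vartheta|\le\beta$. In particular, its total mass is zero.

Let $\eta^0$ and $\eta^1$ have laws proportional to $\delta_0+\sigma_+$ and $\delta_1+\sigma_-$, where $\delta_x$ denotes a point mass. The two normalizing constants are equal. The two characteristic functions therefore agree on $[-\beta,\beta]+2\pi\mathbb Z$.

Put $\alpha=\beta/\kappa$, and let $\Pr(\xi=x)$ be proportional to $(\sin(\alpha x/4)/x)^4$. Then $\mathbb E|\xi|\le C/\alpha$. The characteristic function of $\xi$ vanishes outside $[-\alpha,\alpha]+2\pi\mathbb Z$.

Let $\vartheta$ be a frequency vector supported on a set $Q$ with $|Q|\le q$. Suppose the characteristic function of $\Gamma\boldsymbol\xi$ is nonzero at $\vartheta$. Then every coordinate of $\Gamma^{\top}\vartheta$ is within $\alpha$ of $2\pi\mathbb Z$. For $j\in Q$, the interpolating vector $g$ gives $\vartheta_j=\langle\Gamma^{\top}\vartheta,g\rangle$, which is within $\beta$ of $2\pi\mathbb Z$. At such frequencies the two noise laws have the same characteristic function. The two marginals on $Q$ thus have identical characteristic functions. ∎

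### D.3 Moment matching

**Lemma 7.** *Let $D\ge1$ be an integer.*

*(a) If $0\le x<a<a'$, there is a signed measure on $[a,a']$, of norm at most $\exp\big(2D\sqrt{a/(a'-a)}\big)$, that integrates every polynomial of degree at most $D$ to its value at $x$.*

*(b) Let $\sigma$ be a signed measure on $[0,a']$ whose moments of order $j$ vanish for $j_0\le j\le D$. If $0<\lambda a'\le D/12$, then*
$$
\sum_{j\ge j_0}\Big|\int e^{-\lambda u}\frac{(\lambda u)^j}{j!}\,d\sigma(u)\Big|\le2^{-D}\|\sigma\|.
$$

*Proof.* For (a), put $y=a/(a'-a)$. A polynomial of degree at most $D$ that is bounded by one on $[a,a']$ is bounded at $x$ by the Chebyshev value $T_D(1+2y)\le e^{2D\sqrt y}$. Apply the Hahn–Banach theorem.

For (b), expand the exponential. All terms of total degree at most $D$ vanish. The remaining terms contribute at most $\|\sigma\|\sum_{l>D}(2\lambda a')^l/l!\le\|\sigma\|\sum_{l>D}(e/6)^l$. ∎

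## Appendix E. Proof of Theorem 2

**An interpolating matrix.** Let $K$ be a large multiple of four. We construct a $K\times(K/4)$ matrix $\Gamma$ that is $(q,16K^5)$-interpolating with $q=\lfloor c_1K\rfloor$, where $c_1$ is an absolute constant. The construction is the usual unique-neighbor argument for expanders [18].

Let each row be a sum of 16 independent uniform standard basis vectors. For a given set of $i$ rows, the probability that at least $4i$ of its $16i$ choices repeat an earlier choice is at most $2^{16i}(64i/K)^{4i}$. For small $c_1$,
$$
\sum_{1\le i\le c_1K}(eK/i)^i\,2^{16i}(64i/K)^{4i}<1 .
$$
Fix a matrix in which no set of at most $q$ rows has that many repeats. In a set of $i\le q$ rows, more than $8i$ choices then land in a column chosen only once. So more than half of those rows have a *private* column, with entry one in that row and zero in the other rows of the set.

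Given $Q$, remove the rows that have a private column, and repeat. This takes at most $1+\log_2K$ rounds. Solve $(\Gamma g)_Q=e_j$ by assigning one private column for each row, in reverse order of the rounds, and setting all other coordinates to zero. Each round multiplies $\max\{1,\|g\|_\infty\}$ by at most 16. Hence $\|g\|_1\le16K^5$.

**Two matrices with different ranks.** Apply Lemma 6 with $\delta=1/(100K)$. Let $\Xi$ be a $(K/4)\times K$ matrix of independent copies of $\xi$, and set
$$
A^b=\Gamma\Xi+\operatorname{diag}(\eta^b_1,\dots,\eta^b_K).
$$
The columns are independent. By Lemma 6, any $q$ rows therefore have the same joint law for $b=0$ and $b=1$.

Replace each row of squared norm greater than $K^{17}$ by zero. This preserves the equality of laws. The absolute values of the entries of $\Gamma\Xi$ have expected sum at most $CK^8$. So with probability at least $0.98$, all $\eta_j^b$ equal $b$ and no row is replaced. On that event,
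$$
\operatorname{rank}A^0\le K/4,\qquad\operatorname{rank}A^1\ge3K/4 .
$$

Let $\mu(u,b)$ give mass $3u$ to each row of $A^b$. When $u=1$, the Poisson process misses each row with probability at most $e^{-3}$. Hence
$$
\mathbb Er(\mu(1,1))-\mathbb Er(\mu(1,0))\ge0.4K. \tag{7}
$$

**Randomizing the mass.** Take $K=4\lceil C_1\Lambda\rceil$ for a large constant $C_1$. Put
$$
\lambda=3Kp,\qquad D=\lceil4\log m+48\lambda\rceil,\qquad a'=\frac D{12\lambda}\ge4 .
$$
Let $\sigma''$ be the measure from Lemma 7(a) on $[2,a']$ with $x=1$, and put $d\sigma'=u^{-q}d\sigma''$. Then
$$
\int u\,d|\sigma'|\le2^{1-q}e^{C\sqrt{D\lambda}},\qquad D\lambda\le C(K\Lambda+K^2p^2).
$$
Recall that $q=\lfloor c_1K\rfloor$ and $p\le2/C_0$. For large $C_1$ and $C_0$, the integral is therefore at most $0.1$. The signed measure $\sigma=\delta_1-\sigma'$ has vanishing moments of orders $q,\dots,q+D$.

To define $\mu^b$, draw $u$ from $|\sigma|/\|\sigma\|$. Use $\mu(u,b)$ if $u$ belongs to the positive part of $\sigma$, and use $\mu(u,1-b)$ otherwise. We check the three conditions of Lemma 5.

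1. The masses are at most $3Ka'=D/(12p)$, which is polylogarithmic in $n$. Their common mean lies in $[3K,3.3K]$.

2. By (7), the expected rank gap is at least $(0.4K-0.1K)/1.1\ge0.08\,\bar\mu$.

3. The process $\Pi(p\mu(u,b))$ consists of $\mathrm{Poi}(\lambda u)$ rows drawn uniformly with replacement. Given their number $j$, its law does not depend on $u$. If $j\le q$, it does not depend on $b$ either. Lemma 7(b) with $j_0=q+1$ bounds the total variation distance by $2^{-D}\le m^{-2}$.

For large $C_0$ we have $K^{17}\le\Lambda^{C_0}\le B$. Lemma 5 gives $\mathcal L(n,m,B)\ge0.04-Cn^{-1/4}\ge1/30$. ∎

## Appendix F. Proof of Theorem 3

We now need a hidden operator that a short system of sparse equations can describe. We obtain it from low-degree polynomials on the cube. The construction resembles packed secret sharing [5], and its use of Hamming balls resembles Ruzsa's niveau sets [17]. Let
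$$
s=\big\lceil C_2(\log\Lambda\,\log\log\Lambda)^2\big\rceil,\qquad r=\lfloor\sqrt s\rfloor,
$$
where $C_2$ is a large constant.

**An interpolating matrix.** Index rows by $x\in\{0,1\}^s$ and columns by sets $I\subseteq[s]$ with $|I|\le r$. Put
$$
\Gamma_{x,I}=(-1)^{|x|}\prod_{i\in I}x_i .
$$
We claim that $\Gamma$ is $(q,2^s)$-interpolating with $q=\lfloor\exp(c\sqrt s/\log s)\rfloor$.

Fix $Q$ and $y\in Q$. Choose $j$ uniformly from $\{1,\dots,\lceil\log_2s\rceil+1\}$, and form a set $I\subseteq[s]$ by including each element independently with probability $2^{-j}$. On the cube, the function
$$
x\mapsto1-\sum_{i\in I}|x_i-y_i|
$$
is affine with integer coefficients, and it equals one at $y$. At any fixed $x\ne y$ it vanishes with probability at least $c/\log s$. To see this, condition on the value of $j$ for which the Hamming distance from $x$ to $y$ lies in $[2^{j-1},2^j)$.

By a union bound, some product of $r$ such functions vanishes on all of $Q\setminus\{y\}$. Its multilinear coefficients have $\ell_1$ norm at most $(2s+1)^r\le2^s$. Multiplying them by $(-1)^{|y|}$ proves the claim. For large $C_2$ we also have $q\ge\Lambda s^2$.

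**A hidden operator.** Apply Lemma 6 with $\delta=2^{-2s}$, and let $a=\Gamma\boldsymbol\xi+\boldsymbol\eta^b$. Replace $a_x$ by zero whenever $|a_x|\ge2^{6s}$. Each coordinate of $\Gamma\boldsymbol\xi$ has expected absolute value at most $C2^{4s}$. So with probability $1-O(2^{-s})$, no coordinate is replaced and all $\eta^b_x$ equal $b$.

Let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$ and $\mathcal U=\{I:|I|<(s-r)/2\}$. By the central limit theorem, $|\mathcal U|\ge c2^s$. Define
$$
A_{I,I'}=\sum_x\chi_I(x)\,a_x\,\chi_{I'}(x)\qquad(I,I'\in\mathcal U).
$$
The character $(-1)^{|x|}\chi_I\chi_{I'}$ has degree greater than $r$, so it is orthogonal to every polynomial of degree at most $r$. On the event above, the mask therefore cancels, and $A$ is $b2^s$ times the identity.

**Sparse equations for $A$.** Multiplication by $A$ consists of a Walsh–Hadamard transform, coordinatewise multiplication by $a$, and a second transform. Each transform uses $s2^s$ gates of the form $z=z'\pm z''$, with absent inputs set to zero.

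To multiply a value $y$ by $a_x$, write $a_x=\sum_{i=0}^{6s}\beta_i2^i$, where $\beta_{6s}\in\{-1,0\}$ and the other digits are in $\{0,1\}$. Then use Horner's rule
$$
z_i=2z_{i+1}+\beta_iy\qquad(i=6s,\dots,0),\qquad z_{6s+1}=0 .
$$

Introduce one variable for each input and each gate. Write one equation for each gate, and one equation setting each output indexed by $\mathcal U$ to zero. The resulting matrix has $K\le Cs2^s$ rows. Each row has at most three nonzero entries and squared norm at most six.

The kernel of this matrix is isomorphic to $\ker A$, so its rank is the number of gates plus $\operatorname{rank}A$. The expected ranks under $b=1$ and $b=0$ therefore differ by at least $c2^s\ge cK/s$.

Each row takes one of at most two predetermined values and depends on at most one coordinate of $a$. Hence any $q$ rows have the same law under both hypotheses.

**Hiding individual rows.** Put $\delta'=c_2/s$ for a small constant $c_2$, and let
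$$
w=\log(1/\delta'),\qquad D=\Big\lfloor\frac{\delta'}{24pw}\Big\rfloor .
$$
We have $m/n\ge(\log\log n)^5$ and $s^2\log s=o((\log\log n)^5)$. For large $n$ it follows that
$$
D\ge\frac{c\,m}{n\,s\log s}\ge4s .
$$

Let $\sigma''$ be the measure from Lemma 7(a) on $[w/\delta',(D^2+1)w/\delta']$ with $x=w$. Its norm is at most $e^2$. Put $d\sigma'=(w/u)\,d\sigma''$. Then
$$
\|\sigma'\|\le e^2\delta',\qquad\int u\,d|\sigma'|\le e^2w,\qquad\int u^j\,d\sigma'=w^j\quad(1\le j\le D).
$$
With $W=1+\|\sigma'_-\|$, define the probability measures
$$
\pi_1=\frac{\delta_w+\sigma'_-}{W},\qquad
\pi_0=\frac{\sigma'_+}{W}+\Big(1-\frac{\|\sigma'_+\|}{W}\Big)\delta_0 .
$$
Their moments agree through order $D$, and their common mean is $\Theta(w)$. Also $p(D^2+1)w/\delta'\le D/12$. By Lemma 7(b), the mixtures of $\mathrm{Poi}(pu)$ under $\pi_0$ and $\pi_1$ are within $2^{-D}$ in total variation.

Define $\mu^b$ by first drawing the sparse matrix under hypothesis $b$. Then, independently for each row, give its realized value a mass drawn from $\pi_1$. If the row has a second possible value, give that value a mass drawn from $\pi_0$. We check the conditions of Lemma 5.

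1. The masses are at most $2^{O(s)}(\log n)^{O(1)}\le\sqrt m$. Their common mean is $\Theta(Kw)$.

2. For each row, with probability $1-O(\delta')$, its contribution to $\Pi(\mu^b)$ contains the realized value and not the other one. For small $c_2$, the expected rank gap thus remains at least $cK/s$. We may take $\epsilon=c/(s\log s)$.

3. Given the matrix, the counts that different rows contribute to $\Pi(p\mu^b)$ are independent. For a single row, the two possible laws of its counts are within $\tau=2^{1-D}$ in total variation. They can therefore be written as mixtures with a common component of weight $1-\tau$.

   Consequently, the observation can be generated by revealing each row independently with probability $\tau$. If at most $q$ rows are revealed, its law does not depend on $b$. Since $D\ge4s$, we have $K\tau\le2^{-D/2}$. The total variation distance is therefore at most
$$
(K\tau)^q\le2^{-qD/2}\le m^{-2}.
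$$
The last step uses $qD\ge c(s/\log s)\log n\ge8\log m$, which holds for large $C_2$.

Lemma 5 now gives
$$
\mathcal L(n,m,6)\ge\frac c{s\log s}-Cn^{-1/4}\ge\frac{c}{(\log\Lambda)^2(\log\log\Lambda)^3}.
$$
This proves Theorem 3. ∎

## References

[1] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[2] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[3] Z. Dvir, S. Kopparty, S. Saraf, M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.*, 2013.

[4] G. Elek. Betti numbers are testable. In *Fete of Combinatorics and Computer Science*, 2010.

[5] M. Franklin, M. Yung. Communication complexity of secure computation. *STOC*, 1992.

[6] I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

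[7] Y. Hao, A. Orlitsky. Data amplification: Instance-optimal property estimation. *ICML*, 2020. arXiv:1903.01432.

[8] Y. Hao, A. Orlitsky, A. T. Suresh, Y. Wu. Data amplification: A unified and competitive approach to property estimation. *NeurIPS*, 2018. arXiv:1904.00070.

[9] D. Hsu, S. Kakade, T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*, 2012.

[10] M. Kapralov, S. Mitrović, A. Norouzi-Fard, J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.

[11] J. Klusowski, Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli*, 2020.

[12] W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017. arXiv:1602.00061.

[13] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

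[14] L. Lovász. On determinants, matchings, and random algorithms. *FCT*, 1979.

[15] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.*, 1994.

[16] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[17] I. Z. Ruzsa. Essential components. *Proc. London Math. Soc.*, 1987.

[18] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 1996.

[19] L. A. Stefanski, J. R. Cook. Simulation-extrapolation: The measurement error jackknife. *J. Amer. Statist. Assoc.*, 1995.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

[22] Y. Wu, P. Yang. Sample complexity of the distinct elements problem. *Math. Stat. Learn.*, 2018.

[23] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
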